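# On the Concentration of Sums That Are $k$-wise Independent over Every Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** To analyze pseudolinear codes on the adversarial wiretap channel (AWTC), Ruzomberka, Nikbakht, Brinton and Poor introduced random variables that are indexed by the edges of a graph and are independent on every forest with $k$ edges. We ask how far the sum of such variables can stray from its mean.

We answer the question in a wider setting. Each variable carries a binary vector, and independence is assumed only for sets of at most $k$ variables whose vectors are linearly independent. For every even $k$, every choice of vectors, and centered variables with prescribed bounds, we show that the worst-case $L_k$ norm of the sum is within a universal constant factor of its value for the *linear construction*, whose variables are scaled parities of a uniform seed. Thus forest independence alone implies a Hanson–Wright inequality for even moments up to order $k$. For $[0,1]$-valued variables on a simple graph we also prove a Bernstein-type inequality with four terms, none of which can be removed.

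As an illustration, fix an error probability and an AWTC in the less noisy region. For all long enough blocklengths, random pseudolinear codes with a suitable constant $k$ come within a constant number of message bits of the best possible code.

## I. Introduction

Many random constructions in coding theory are analyzed by counting bad pairs of codewords. The indicators in such a count are usually dependent even when the codewords are independent, because the differences of codewords around a cycle add up to zero. Ruzomberka, Nikbakht, Brinton and Poor [1] met this obstacle while showing that the pseudolinear codes of Guruswami and Indyk [2] achieve capacity on the less noisy AWTC. They isolated the property that survives, called it *$k$-wise independence over every forest* ($k$-wise IOEF), and proved a tail bound from that property alone.

For a sum $V$ of binary variables with large mean $\mu$, their bound on $\mathbb P(V>(1+\gamma)\mu)$ is about $c_k(1+\gamma)^{-k}$ [1, Lemma 3]. It concerns only the upper tail, and it does not improve as $\mu$ grows. This suggests a question that, to our knowledge, has not been asked:

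*Among all families that are $k$-wise independent over every forest, which has the least concentrated sum?*

### A. The Linear Construction

Give each vertex $i$ of a graph an independent uniform sign $s_i$, and give the edge $\{i,j\}$ the sign $s_is_j$. These edge signs are independent over every forest, and their weighted sum is a quadratic form in the $s_i$.

More generally, let $(v_e)_{e\in E}$ be vectors in $\mathbb F_2^d$ and let $x$ be uniform in $\mathbb F_2^d$. The signs $(-1)^{\langle v_e,x\rangle}$ are independent on every linearly independent set of vectors. We call this family the *linear construction*. Graphs are the case where the $v_e$ have Hamming weight two. Each coordinate of a random pseudolinear code is another instance, with the columns of a parity check matrix as the vectors.

Other families with the same independence pattern can behave quite differently. Take a triangle and one disjoint edge, and give them four uniform signs conditioned to have product $1$. These signs are independent over every forest. They cannot be generated from independent vertex labels, since the lone edge is determined by the triangle. Their sum has fourth moment $64$, whereas the linear construction gives $40$. So the linear construction is not exactly the worst case.

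### B. Results

Our main result is that it is the worst case up to a constant, and that the constant depends on neither the vectors, the weights, nor $k$.

**Theorem A (Informal Version of Theorem 1).** *Let $k$ be even. Suppose that centered variables $Y_e$ satisfy $|Y_e|\le a_e$, and that any $k$ or fewer of them with linearly independent vectors are mutually independent. Then*
$$\Big\|\sum_e Y_e\Big\|_k=O\Big(\Big\|\sum_e a_e(-1)^{\langle v_e,x\rangle}\Big\|_k\Big).$$

Theorem A is sharp in terms of the ranges of the variables. In [1] the variables are indicators with very small means, and for these one wants a bound in terms of the means.

**Theorem B (Informal Version of Theorem 2).** *Let $k$ be even, and let $V$ be a sum of $[0,1]$-valued variables that are $k$-wise IOEF on a simple graph. Let $\mu=\mathbb EV$, and let $\lambda$ and $\Delta$ be the operator norm and the largest row sum of the matrix of means. Then*
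$$\|V-\mu\|_k=O\big(\sqrt{k\mu}+k\lambda+k^{3/2}\sqrt\Delta+k^2\big).$$

For fixed even $k$ and $\mu\ge1$, this replaces the bound $c_k(1+\gamma)^{-k}$ by a two-sided bound of order $(\gamma^2\mu)^{-k/2}$. Theorem 3 applies it to the AWTC. In [1], $k$ must grow like the reciprocal of the gap to capacity. In Theorem 3, one value of $k$ that depends only on the channel suffices all the way to a gap of constantly many bits.

### C. Related Work & Discussion

Under ordinary $k$-wise independence, the first $k$ moments of a sum equal those of an independent sum. This underlies the bounds of Schmidt, Siegel and Srinivasan [3] and their sharp form due to Skorski [4]. Under forest independence the moments are no longer determined.

For sums built from independent vertex labels, bounds of the shape that we obtain are classical. They are the Hanson–Wright inequality [5] and the inequality of Giné, Latała and Zinn [6] for degenerate $U$-statistics, which has the same four powers of $k$ as Theorem B. Those results use the labels, and we assume none. The coding application does have labels, namely the codewords, so it could also be approached through [6].

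The closest results without labels are square function estimates. Pisier [7] and Gressman, Pierce, Roos and Yung [8] bound $\|\sum Y_e\|_k$ by $C_k\|(\sum Y_e^2)^{1/2}\|_k$ when all products of $k$ distinct variables have mean zero; see also [9]. Parcet [10] extends this to multi-indexed sums. His theorem covers bipartite graphs and already yields the order $\sqrt\mu$ for fixed $k$. In these estimates the factor $C_k$ does not depend on the weights. For graphs it must therefore be at least of order $k$, although the true factor for many weightings is $\sqrt k$. Theorem A finds the correct order for every weighting and every system of binary vectors.

There is also an easy comparison when uniform signs are independent on linearly independent sets of *all* sizes. The signs in a set $H$ are then all $+1$ with probability at most $2^{-\operatorname{rank}H}$, which is the spanning forest estimate of [1]. Inserting this into the Fortuin–Kasteleyn expansion [11] shows that the linear construction maximizes exponential moments. That argument needs sets of all sizes and nonnegative coefficients, so it does not apply to a $k$th central moment.

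Our proof borrows several ideas. As in [3] and [8], we compare a power of the sum pointwise with a polynomial whose mean is known. We control that polynomial by a recursion of Kirkwood–Salzburg type, a standard tool of cluster expansions; Sokal [12] used such expansions for Tutte polynomials of bounded-degree graphs. We also use a sprinkling argument in the manner of [13]. The main new step is Lemma 4, which makes the recursion converge for arbitrary vectors after passing to a quotient space.

We have not optimized constants. Two of the four terms in Theorem B are shown to be tight only up to logarithmic factors, and we do not know a sharp analogue of Theorem B for arbitrary vectors.

## II. Preliminaries and Formal Results

### A. Notation

Let $E$ be a finite set with vectors $v_e\in\mathbb F_2^d$, $e\in E$. For $F\subseteq E$, put $v(F)=\sum_{e\in F}v_e$, and let $\langle F\rangle$ be the span of the vectors in $F$. For real numbers $w=(w_e)$, put $w^F=\prod_{e\in F}w_e$. A set $F$ is *independent* if no nonempty $D\subseteq F$ has $v(D)=0$.

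When $E$ is the edge set of a simple graph, $v_e$ is the indicator vector of the two endpoints of $e$. The independent sets are then the forests. For edge weights $w$, let $M(w)$ be the symmetric vertex-by-vertex matrix with entry $|w_e|$ at each edge and $0$ elsewhere, and put
$$\sigma(w)=\Big(\sum_ew_e^2\Big)^{1/2},\qquad \lambda(w)=\|M(w)\|_{\rm op}.$$
We write $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. The symbols $C$ and $c$ denote positive universal constants.

**Definition 1.** Variables $(V_e)_{e\in E}$ on a simple graph are *$k$-wise IOEF* if they are mutually independent on every forest with at most $k$ edges.

This agrees with the definition in [1] whenever the graph has a forest with $k$ edges.

### B. Concentration Inequalities

The first theorem needs only that certain products have mean zero.

**Theorem 1.** *Let $k\ge2$ be even and let $a_e\ge0$. Suppose that real random variables $Y_e$ satisfy $|Y_e|\le a_e$, and that $\mathbb E\,Y^F=0$ for every independent set $F$ of size $k$. Then*
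$$\Big\|\sum_eY_e\Big\|_k\le 22400\,\|f\|_k,\qquad f(x)=\sum_ea_e(-1)^{\langle v_e,x\rangle},$$
*where $x$ is uniform in $\mathbb F_2^d$.*

The summands of $f$ satisfy the hypothesis. Hence the largest possible value of the left side lies between $\|f\|_k$ and $22400\|f\|_k$.

**Corollary 1.** *Let $k\ge2$ be even, and let $Y_e$ be centered, $k$-wise IOEF variables on a simple graph with $|Y_e|\le a_e$. With independent uniform signs $s_i$,*
$$\Big\|\sum_eY_e\Big\|_k\le C\Big\|\sum_{\{i,j\}\in E}a_{ij}s_is_j\Big\|_k\le C'\big(\sqrt k\,\sigma(a)+k\,\lambda(a)\big),$$
*where $C'$ is also universal.*

The first inequality is Theorem 1. The second is the Hanson–Wright inequality, and it also follows from Lemma 6 below.

**Theorem 2.** *Let $k\ge2$ be even, and let $V_e\in[0,1]$ be $k$-wise IOEF on a simple graph, with means $\mu_e$. Put $V=\sum_eV_e$ and $\mu=\mathbb EV$. Let $\lambda$ and $\Delta$ be the operator norm and the largest row sum of $M((\mu_e))$. Then*
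$$\|V-\mu\|_k\le C\big(\sqrt{k\mu}+k\lambda+k^{3/2}\sqrt\Delta+k^2\big).\tag{1}$$
*Consequently, for $s>0$,*
$$\mathbb P(|V-\mu|>s)\le\exp\Big(2-c\min\Big\{k,\ \frac{s^2}{\mu},\ \frac s\lambda,\ \frac{s^{2/3}}{\Delta^{1/3}},\ \sqrt s\Big\}\Big).\tag{2}$$

Appendix B shows that no term of (1) can be removed. Since $\lambda^2\le2\mu$ and $\Delta\le\mu$, inequality (1) implies
$$\|V-\mu\|_k\le Ck^2(\sqrt\mu+1).\tag{3}$$

### C. Coding Scheme

We use the model of [1]. A random $(n,Rn,k)$ pseudolinear code has $N=2^{Rn}$ messages $u$ and codewords $Gh(u)$. Here $G$ is a uniform binary matrix with $n$ rows, $h(0)=0$, and any $k$ or fewer of the remaining vectors $h(u)$ are linearly independent.

The message is uniform. The adversary knows the code, chooses $rn$ coordinates, and reads them. It then adds an error from the Hamming ball $\mathcal B$ of radius $pn$ about $0$, where $p<1/2$. The receiver decodes to a nearest codeword.

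**Theorem 3.** *Let $k\ge4$ and $\delta\in(0,1)$. Suppose that $8N|\mathcal B|\le\delta2^n$ and that $K=\delta N2^{-rn}\ge1$. With probability at least*
$$1-2^{(H_2(r)+r+H_2(p))n+1}\big(Ck^2/\sqrt K\big)^{2\lfloor k/4\rfloor}$$
*over $G$, the probability of decoding error is at most $\delta$ against every adversary.*

To interpret this, fix $\delta$, $p$ and $r<1-H_2(p)$, and take $N$ as large as the hypothesis allows. Then $K=2^{(1-H_2(p)-r+o(1))n}$. So the code is good with probability $1-2^{-\Omega(n)}$ as soon as
$$\lfloor k/4\rfloor>\frac{H_2(r)+r+H_2(p)}{1-H_2(p)-r}.$$
Against a uniform error in $\mathcal B$, any code with $N'$ messages succeeds with probability at most $2^n/(N'|\mathcal B|)$. Hence no code with error at most $\delta$ carries more than $\log_2\frac{16}{\delta(1-\delta)}$ additional message bits. Theorem 3 is proved in Appendix A.

## III. Proof of Theorem 1

Throughout this section, $k\ge2$ is even and the weights $a_e\ge0$ are not all zero.

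### A. Overview of Proof of Theorem 1

Let $J\subseteq E$. Call $F$ *independent modulo $J$* if no nonempty $D\subseteq F$ has $v(D)\in\langle J\rangle$. Call $F$ *$k$-independent modulo $J$* if this holds for all nonempty $D\subseteq F$ with $|D|\le k$. When $J=\emptyset$ we omit "modulo $J$".

For real numbers $y_e$ and $t>0$, define
$$z_j(J)=\sum_{\substack{F\text{ independent mod }J\\|F|=j}}y^F,\qquad Z_t(J)=\sum_{F\ k\text{-independent mod }J}(ta)^F.$$
Write $z_j=z_j(\emptyset)$ and $S=\sum_ey_e$. At $y=Y$, the hypothesis of Theorem 1 gives $\mathbb Ez_k(J)=0$ for every fixed $J$. We aim to show that some such polynomial dominates a multiple of $S^k$, up to an additive error.

Say that $F$ *blocks* $e$ if $v_e=v(D)$ for some $D\subseteq F$ with $|D|\le k-1$. We allow $D=\emptyset$. Draw a $k$-independent set $F$ with probability $(ta)^F/Z_t(\emptyset)$, and let $b_e$ be the probability that $F$ blocks $e$.

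**Definition 2.** The vectors and weights are *regular at $t$* if

- **(R1)** $Z_t(J)\ge2^{-|J|}Z_t(\emptyset)$ whenever $|J|\le2k$, and
- **(R2)** $\sum_ea_eb_e\le8k/t$.

**Lemma 1 (Sufficient Condition).** *If the vectors and weights are regular at $t$, then every $y$ with $|y_e|\le a_e$ satisfies*
$$k!\,z_k\ge(S/2)^k-(32k/t)^k.$$

The rest of the proof has three steps.

- Condition (R1) limits the total weight of the sets that form dependencies with a given small set (Lemma 2). A recursion for $z_j(J)$ then gives Lemma 1.
- For $t$ of order $k/\|f\|_k$, passing to the quotient by $O(k)$ vectors cannot make $Z_t$ much smaller than its trivial upper bound (Lemma 3). This is the only place where $f$ enters.
- A quotient that maximizes a suitable potential is regular (Lemma 4). We apply Lemma 1 in that quotient.

### B. Detailed Proof of Theorem 1

For $I\subseteq E$, let $\mathcal A(I)$ be the family of independent sets $H$ with $|H|\le k-1$ such that every element of $H$ lies in some $D\subseteq H$ with $v(D)\in\langle I\rangle$. This family contains $\emptyset$.

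**Lemma 2.** *Assume (R1). For $|I|\le k$ and $e\in E$,*
$$\sum_{H\in\mathcal A(I)}(ta/2)^H\le2^{|I|},\qquad\sum_{\emptyset\ne H\in\mathcal A(\{e\})}(ta/2)^H\le b_e.$$

*Proof.* Let $H\in\mathcal A(I)$, and let $F'$ be $k$-independent modulo $I\cup H$. Then $F'$ is disjoint from $H$. Put $F=H\cup F'$.

Suppose that $D\subseteq F$ has $|D|\le k$ and $v(D)\in\langle I\rangle$. Then $v(D\cap F')\in\langle I\cup H\rangle$, which forces $D\subseteq H$. This has two consequences. First, $F$ is $k$-independent, because $H$ is independent. Second, $H$ is the union of all such $D$, so $F$ determines the pair $(H,F')$. Therefore
$$\sum_{H\in\mathcal A(I)}(ta)^HZ_t(I\cup H)\le Z_t(\emptyset),$$
and (R1) gives the first bound.

Now let $I=\{e\}$ and $H\ne\emptyset$. Some nonempty $D\subseteq H$ has $v(D)\in\{0,v_e\}$. Since $H$ is independent, $v(D)=v_e$. Thus $F$ blocks $e$, and $Z_t(I\cup H)=Z_t(H)$. The same injection gives
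$$\sum_{\emptyset\ne H\in\mathcal A(\{e\})}(ta)^HZ_t(H)\le b_eZ_t(\emptyset).$$
Apply (R1) again. ∎

*Proof of Lemma 1.* We use two identities. Marking one element of an independent set gives
$$(j+1)z_{j+1}=\sum_{e:\,v_e\ne0}y_e\,z_j(\{e\}).\tag{4}$$

For the second identity, let $\varphi(D)$ be the indicator that $D$ is independent modulo $I$, and put
$$c_I(H)=\sum_{D\subseteq H}(-1)^{|H\setminus D|}\varphi(D).$$
Then $\varphi(F)=\sum_{H\subseteq F}c_I(H)$, $c_I(\emptyset)=1$ and $|c_I(H)|\le2^{|H|}$. Suppose that some $e\in H$ lies in no $D\subseteq H$ with $v(D)\in\langle I\rangle$. Then $\varphi(D)=\varphi(D\cup\{e\})$ for all $D\subseteq H\setminus\{e\}$, so $c_I(H)=0$.

A set $F\supseteq H$ is independent exactly when $H$ is independent and $F\setminus H$ is independent modulo $H$. Summing $\varphi(F)y^F$ over the independent sets $F$ of size $j\le k-1$ therefore gives
$$z_j(I)=z_j+\sum_{\substack{H\in\mathcal A(I)\\1\le|H|\le j}}c_I(H)\,y^H\,z_{j-|H|}(H).\tag{5}$$

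Put $B=8k/t$.

**Claim 1.** *Let $j\le k-1$. Suppose that positive numbers $u_0,\dots,u_j$ satisfy $|z_i|\le u_i$ for $0\le i\le j$, and $u_{i-1}\le(t/8)u_i$ for $1\le i\le j$. Then*
$$|(j+1)z_{j+1}-Sz_j|\le Bu_j.$$

To prove the claim, we first show by induction on $i\le j$ that $|z_i(I)|\le2^{|I|}u_i$ whenever $|I|\le k$. In (5) at degree $i$, the induction hypothesis bounds the term indexed by $H$ in absolute value by
$$2^{|H|}a^H\cdot2^{|H|}u_{i-|H|}\le(ta/2)^Hu_i.$$
Together with $|z_i|\le u_i$, the first bound of Lemma 2 completes the induction. For $i=0$ the sum in (5) is empty, so the base case is included.

The same termwise estimate and the second bound of Lemma 2 give $|z_j(\{e\})-z_j|\le b_eu_j$. An element with $v_e=0$ is missing from (4), but it has $b_e=1$, so $|y_ez_j|\le a_eb_eu_j$. Hence
$$|(j+1)z_{j+1}-Sz_j|\le u_j\sum_ea_eb_e,$$
and (R2) proves the claim.

We now distinguish three cases. In each, $z_0=1$.

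*Case $|S|\le2B$.* Take $u_i=(3B)^i/i!$, so that $u_{i-1}/u_i\le k/(3B)\le t/8$ for $i\le k$. If $|z_i|\le u_i$ for $i\le j$, then Claim 1 gives $(j+1)|z_{j+1}|\le3Bu_j$, that is, $|z_{j+1}|\le u_{j+1}$. By induction,
$$k!\,z_k\ge-(3B)^k\ge(S/2)^k-(4B)^k.$$

*Case $S>2B$.* Take $u_i=z_i$. If the hypotheses of Claim 1 hold up to $j$, then
$$(j+1)z_{j+1}\ge(S-B)z_j\ge(S/2)z_j\ge Bz_j.$$
So $z_{j+1}>0$ and $z_j\le(k/B)z_{j+1}=(t/8)z_{j+1}$, and the hypotheses hold up to $j+1$. By induction, $k!\,z_k\ge(S/2)^k$.

*Case $S<-2B$.* Replace $y$ by $-y$. Since $k$ is even, this changes neither $z_k$ nor $S^k$.

As $4B=32k/t$, the lemma follows. ∎

It remains to arrange regularity. Put
$$\beta=\|f\|_k>0,\qquad t_0=\frac{k}{350\beta},\qquad\alpha=\sum_ea_e.$$

**Lemma 3.** *If $|U|\le3k$ and $0<t\le2t_0$, then*
$$2^{-k}\exp(t\alpha)\le Z_t(U)\le\exp(t\alpha).$$

*Proof.* The upper bound follows from $Z_t(U)\le\prod_e(1+ta_e)$.

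For the lower bound, take a $\mathrm{Poisson}(2ta_e)$ number of copies of each $e$, independently, and treat the copies as distinct points. Call a set of points *null* if its vectors add up to an element of $\langle U\rangle$. By the formula for Poisson factorial moments, the expected number of null sets of size $\ell$ is
$$\frac{(2t)^\ell}{\ell!}\sum_{\substack{(e_1,\dots,e_\ell)\\v_{e_1}+\dots+v_{e_\ell}\in\langle U\rangle}}a_{e_1}\cdots a_{e_\ell}=\frac{(2t)^\ell}{\ell!}\,\mathbb E\big[f(x)^\ell\mid x\perp\langle U\rangle\big].$$
The conditioning event has probability at least $2^{-3k}$. So the conditional $L_k$ norm of $f$ is at most $8\beta$, and the same holds for its conditional $L_\ell$ norm when $\ell\le k$. For $k/2<\ell\le k$, the expected number is therefore at most
$$\frac{(32t_0\beta)^\ell}{\ell!}\le\Big(\frac{64\exp(1)}{350}\Big)^\ell\le2^{-\ell}.$$
All these $\ell$ are at least $2$. Hence, with probability at least $1/2$, no null set has size in $(k/2,k]$.

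On this event, let $D$ be a largest null set of size at most $k$, possibly empty. Then $|D|\le k/2$. Every nonempty null set of size at most $k$ meets $D$. Indeed, such a set also has size at most $k/2$, so if it were disjoint from $D$, their union would contradict the choice of $D$.

Now delete each point independently with probability $1/2$. With overall probability at least $2^{-1-k/2}\ge2^{-k}$, the survivors contain no nonempty null set of size at most $k$. The numbers of surviving copies are independent $\mathrm{Poisson}(ta_e)$ variables, and two copies of one element form a null set. So the probability just bounded equals $\exp(-t\alpha)Z_t(U)$. ∎

**Lemma 4.** *There are $U\subseteq E$ and $t\ge t_0$ such that the images of the vectors $v_e$ in $\mathbb F_2^d/\langle U\rangle$, with the weights $a_e$, are regular at $t$.*

*Proof.* Over $|U|\le3k$ and $t\in[t_0,2t_0]$, choose $(U,t)$ to maximize
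$$\Phi(U,t)=\big(t\alpha-\ln Z_t(U)\big)-|U|\ln2-k\,\frac{t-t_0}{t_0}.$$
By Lemma 3, the first term lies in $[0,k\ln2]$. The maximum is at least $\Phi(\emptyset,t_0)\ge0$. It follows that $|U|\le k$ and $t<2t_0$.

If $|J|\le2k$, then $U\cup J$ is an admissible competitor. The inequality $\Phi(U\cup J,t)\le\Phi(U,t)$ gives
$$Z_t(U\cup J)\ge2^{-|J|}Z_t(U).$$
This is (R1) in the quotient.

For (R2), interpret independence and blocking in the quotient. A $k$-independent set $F$ fails to block $e$ exactly when $e\notin F$ and $F\cup\{e\}$ is $k$-independent. Differentiating term by term, we get
$$\frac{\partial}{\partial t}Z_t(U)=Z_t(U)\sum_ea_e(1-b_e).$$
Since $t<2t_0$, maximality gives $\partial\Phi/\partial t\le0$. Therefore $\sum_ea_eb_e\le k/t_0\le2k/t$. ∎

*Proof of Theorem 1.* Take $U$ and $t$ from Lemma 4. They depend only on $k$, the vectors and the weights. Lemma 1, applied in the quotient with $y=Y$, gives
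$$k!\,z_k(U)\ge(S/2)^k-(32k/t)^k.$$
A set that is independent modulo $U$ is independent, so $\mathbb Ez_k(U)=0$. Taking expectations yields
$$\|S\|_k\le64k/t\le64k/t_0=22400\,\beta.\qquad∎$$

## IV. Proof of Theorem 2

### A. Overview of Proof of Theorem 2

To exploit small means, we apply Lemma 1 with the random weights $a_e=|V_e-\mu_e|$. We cannot pass to a quotient that depends on these weights, because the resulting polynomial need not have mean zero. Instead, Lemma 5 shows that a graph is regular without any quotient once $t$ is below a spectral threshold. Lemma 7 then bounds the random spectral norm that appears.

### B. Detailed Proof of Theorem 2

**Lemma 5.** *A simple graph with weights $a_e\ge0$, not all zero, is regular at*
$$t=\big(3\lambda(a)+\sigma(a)/\sqrt k\big)^{-1}.$$

*Proof.* Write $A=M(a)$, and note that $t\lambda(a)\le1/3$. Let $\omega\subseteq E$ contain each edge independently with probability $\pi_e=ta_e/(1+ta_e)$. Then $\mathbb P(\omega=F)$ is proportional to $(ta)^F$, so
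$$\frac{Z_t(J)}{Z_t(\emptyset)}=\mathbb P\big(\omega\text{ is }k\text{-independent modulo }J\mid\omega\text{ is }k\text{-independent}\big).$$

Let $W$ be the set of endpoints of $J$, so $|W|\le2|J|$. Let $\mathcal Q$ be the set of paths joining two distinct vertices of $W$. If $0\ne v(D)\in\langle J\rangle$, then $D$ has vertices of odd degree and all of them lie in $W$. Thus $D$ contains a path from $\mathcal Q$. Consequently, a $k$-independent set that contains no such path is $k$-independent modulo $J$.

Being $k$-independent is a decreasing event, and so is not containing a given path. By Harris's inequality [14], decreasing events are positively correlated under a product measure. Using also $\pi^Q\le(ta)^Q/(1+(ta)^Q)$, we obtain
$$\frac{Z_t(J)}{Z_t(\emptyset)}\ge\prod_{Q\in\mathcal Q}(1-\pi^Q)\ge\exp\Big(-\sum_{Q\in\mathcal Q}(ta)^Q\Big).$$
Counting walks in place of paths gives
$$\sum_{Q\in\mathcal Q}(ta)^Q\le\frac12\sum_{\ell\ge1}t^\ell\,\mathbf 1_W^{\mathsf T}A^\ell\mathbf 1_W\le|J|\,\frac{t\lambda(a)}{1-t\lambda(a)}\le\frac{|J|}2.$$
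This proves (R1).

If $F$ blocks $e=\{i,j\}$, then $F$ contains a path from $i$ to $j$. Subsets of $k$-independent sets are $k$-independent, so the random set $F$ contains a given path $Q$ with probability at most $(ta)^Q$. Hence $b_e\le\sum_{\ell\ge1}t^\ell(A^\ell)_{ij}$. Since $\operatorname{tr}A^{\ell+1}\le2\sigma(a)^2\lambda(a)^{\ell-1}$,
$$\sum_ea_eb_e\le\frac12\sum_{\ell\ge1}t^\ell\operatorname{tr}A^{\ell+1}\le\frac32\,t\,\sigma(a)^2\le\frac{3k}{2t}.$$
This proves (R2). ∎

**Lemma 6.** *Let $k\ge2$ be even. Let $Y_e\in L_k$ be real variables on a simple graph, with $\mathbb E\,Y^F=0$ for every forest $F$ with $k$ edges. Then*
$$\Big\|\sum_eY_e\Big\|_k\le64\,\big\|\sqrt k\,\sigma(Y)+3k\,\lambda(Y)\big\|_k.$$

*Proof.* Lemmas 1 and 5 with $a_e=|y_e|$ give
$$k!\,z_k\ge(S/2)^k-32^k\big(\sqrt k\,\sigma(y)+3k\,\lambda(y)\big)^k$$
for every $y$, the case $y=0$ being trivial. Set $y=Y$ and take expectations. ∎

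**Lemma 7.** *Under the hypotheses of Theorem 2, let $M=M((V_e))$. Then*
$$\big\|\,\|M\|_{\rm op}\big\|_k\le4\big(\lambda+2\sqrt{k\Delta}+k+\sqrt{\mu/k}\big).$$

*Proof.* Set $V_{ij}=\mu_{ij}=0$ on non-edges. The Perron–Frobenius theorem, applied to each irreducible block of the matrix of means, gives a positive vector $g$ with $\sum_j\mu_{ij}g_j\le\lambda g_i$ for all $i$.

Put $T=1+\sqrt{\Delta/k}$, and let $\theta_{ij}$ be the point of $[1/T,T]$ nearest to $g_j/g_i$. Then $\theta_{ij}\theta_{ji}=1$ and $\sum_j\theta_{ij}\mu_{ij}\le\lambda+\Delta/T$. Define
$$L_i=\sum_j\theta_{ij}V_{ij},\qquad\Lambda=\lambda+\Delta/T+kT\le\lambda+2\sqrt{k\Delta}+k.$$

Expand $\mathbb E[V_{ij}L_i^{k-1}]$ one factor of $L_i$ at a time. The distinct edges in any term form a star with at most $k$ edges, so their variables are independent. Choosing a new edge contributes at most $\lambda+\Delta/T$ in total. Repeating an earlier edge contributes at most $kT$ in total, after the repeated variable is bounded by $1$. Hence $\mathbb E[V_{ij}L_i^{k-1}]\le\mu_{ij}\Lambda^{k-1}$. Therefore
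$$\Gamma=\sum_{i,j}V_{ij}L_i^{k-1}\quad\text{satisfies}\quad\mathbb E\Gamma\le2\mu\Lambda^{k-1}.$$

If $\Gamma=0$, then $M=0$. Otherwise put $\eta=(2\Gamma)^{1/(k+1)}$. Write $M=M'+M''$, where $M'$ keeps the edges whose endpoints both have $L_i\le\eta$. The inequality $2|w_iw_j|\le\theta_{ij}w_i^2+\theta_{ji}w_j^2$ shows that $\|M'\|_{\rm op}\le\eta$. The squared Frobenius norm of $M''$ is at most
$$2\sum_{i:\,L_i>\eta}\sum_jV_{ij}\le2\Gamma/\eta^{k-1}=\eta^2.$$
So $\|M\|_{\rm op}\le2\eta$. Since $4k\le2^{k+1}$,
$$\mathbb E\|M\|_{\rm op}^{k+1}\le2^{k+1}\cdot4\mu\Lambda^{k-1}\le4^{k+1}\max\{\Lambda,\sqrt{\mu/k}\}^{k+1}.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 6 to $Y_e=V_e-\mu_e$, and write $S=V-\mu$. Since $|Y_e|\le\min\{1,V_e+\mu_e\}$, we have
$$\lambda(Y)\le\|M\|_{\rm op}+\lambda,\qquad\sigma(Y)^2\le2\mu+S.$$
The second inequality gives $\|\sigma(Y)\|_k\le\sqrt{2\mu+\|S\|_k}$. By Lemma 7,
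$$\|S\|_k\le64\sqrt{2k\mu}+64\sqrt{k\|S\|_k}+192k\big(5\lambda+8\sqrt{k\Delta}+4k+4\sqrt{\mu/k}\big).$$
The second term is at most $\|S\|_k/2+2048k$, and (1) follows.

For (2), let $m$ be the minimum appearing there, and let $\ell$ be the largest even integer not exceeding $cm$. If $\ell=0$, the bound is trivial. Otherwise, for a small enough universal $c\le1$, inequality (1) at order $\ell\le k$ gives $\|S\|_\ell\le s/3$. Markov's inequality then bounds the probability by $3^{-\ell}\le\exp(2-cm)$. ∎

## Appendix A: Proof of Theorem 3

The reduction to counting confusable pairs, and the conditioning on the observed rows of $G$, follow [1].

Add one independent uniform vector $w_0$ to all codewords, so that $X(u)=Gh(u)+w_0$. This does not change the worst-case error probability. Any $k$ or fewer of the vectors $(h(u),1)$ are linearly independent, so the $X(u)$ are uniform and $k$-wise independent. Put $\ell=2\lfloor k/4\rfloor$ and $m=N2^{-rn}$, so that $K=\delta m$.

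Fix a set $\mathcal Z$ of $rn$ coordinates. For $\xi\in\{0,1\}^{rn}$, let $\mathcal O(\xi)$ be the set of messages whose codewords equal $\xi$ on $\mathcal Z$. Its size is a sum of $k$-wise independent indicators with total mean $m\ge K\ge1$. Inequality (3) for a matching, at order $\ell$, gives
$$\mathbb P(|\mathcal O(\xi)|>2m)\le(Ck^2/\sqrt K)^\ell.\tag{6}$$

Condition on the rows of $(G,w_0)$ in $\mathcal Z$, and suppose that all the sets $\mathcal O(\xi)$ have size at most $2m$. The unobserved parts of the codewords remain uniform and $k$-wise independent. Fix $\xi$ and an error $w\in\mathcal B$. On the complete graph on the messages, define
$$V_{\{u,u'\}}=\tfrac12\,|\{u,u'\}\cap\mathcal O(\xi)|\cdot\mathbf 1\{X(u)+X(u')\in w+\mathcal B\}.$$
A forest with at most $\ell$ edges touches at most $k$ messages. The unobserved parts of the sums $X(u)+X(u')$ along its edges are therefore independent and uniform. So these variables are $\ell$-wise IOEF. Their sum $V$ satisfies
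$$2V=\#\{(u,u'):u\in\mathcal O(\xi),\ u'\ne u,\ X(u')\in X(u)+w+\mathcal B\}.$$

For each $u\in\mathcal O(\xi)$ and each point of $\mathcal B$, at most $2m$ messages $u'$ have the required values on $\mathcal Z$. Each of them has the required remaining values with probability $2^{-(1-r)n}$. Hence
$$2\,\mathbb EV\le4m^2|\mathcal B|\,2^{-(1-r)n}=4mN|\mathcal B|\,2^{-n}\le K/2.$$
By (3) and Markov's inequality,
$$\mathbb P(2V>K)\le(Ck^2/\sqrt K)^\ell.\tag{7}$$

Take a union bound in (6) over $(\mathcal Z,\xi)$ and in (7) over $(\mathcal Z,\xi,w)$. There are at most $2^{(H_2(r)+r+H_2(p))n+1}$ events in total. If none occurs, then for every $\mathcal Z$, $\xi$ and $w$, at most $K$ messages in $\mathcal O(\xi)$ are decoded incorrectly under the error $w$. Any deterministic adversary thus causes errors on at most $2^{rn}K=\delta N$ messages. Randomized adversaries are mixtures of deterministic ones. ∎

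## Appendix B: Necessity of the Four Terms in Theorem 2

The term $\sqrt{k\mu}$ is needed for independent fair bits on a large matching, by the central limit theorem.

For the other terms, take the complete bipartite graph with parts of sizes $M_1\le M_2$. Give the vertices independent uniform labels in $\mathbb Z_q$, and let $V_{ij}$ be the indicator that the labels of $i$ and $j$ agree. Label differences along a forest are independent, so this family is independent over every forest. Here
$$\mu=M_1M_2/q,\qquad\lambda=\sqrt{M_1M_2}/q,\qquad\Delta=M_2/q.$$
In each example below $k$ is large, and sizes that tend to infinity do so with $k$ fixed.

- **The term $k\lambda$.** Let $q=2$ and $M_1=M_2\to\infty$. Then $V-\mu$ is half the product of two independent sums of uniform signs, so $\|V-\mu\|_k\ge ck\lambda$. The other three terms are $O(\sqrt k\,\lambda)$.

- **The term $k^{3/2}\sqrt\Delta$.** Let $q=k$, $M_1=\lceil k/\ln k\rceil$ and $M_2\to\infty$. With probability at least $\exp(-k)$, all labels in the first part agree. Given this event, $V-\mu$ is $M_1$ times a centered $\mathrm{Binomial}(M_2,1/k)$ variable. Hence $\|V-\mu\|_k\ge ck^{3/2}\sqrt\Delta/\ln k$. The other three terms are $O(k\sqrt\Delta)$.

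- **The term $k^2$.** Let $q=k^2$ and $M_1=M_2=\lceil k/\ln k\rceil$. All labels agree with probability at least $\exp(-Ck)$, so $\|V-\mu\|_k\ge ck^2/\ln^2k$. The other three terms are $O(k)$.
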